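# The price of smoothing one loss at a time: sharp bounds in the sample size and the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conditional gradient methods handle a nonsmooth empirical risk by replacing each of its $N$ losses with a smooth surrogate. The resulting iteration guarantee is proportional to the product of the approximation error and the curvature of the surrogate. We ask by how much this product can be lowered if the sum is smoothed as a whole. We consider support-function losses with $k$ affine outputs, any atomic norm on $\mathbb R^d$, surrogates that may vary from one example to the next, and curvature bounds that hold for all labels.

We determine the worst-case gain, up to universal constants, for all $N$, $k$ and $d$. It never exceeds $O(\sqrt d)$, and this order is attained. It is of order $\sqrt{k\ln\min\{N,d\}}$ when $k\ge2$ and $k^2\le\min\{N,d\}\le e^{k/\ln^2k}$. We also determine it for maxima of $K\ge3$ affine functions, where it is of order $\ln K\cdot\ln\min\{N,d\}$ when $\ln^3K\le\min\{N,d\}\le e^{\sqrt K}$. The lower bounds hold for the $\ell_1$, Euclidean and nuclear norms. They concern the guarantee, and not the number of iterations taken on a given data set.

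**Key-words:** smoothing, conditional gradient, atomic norms, lower bounds, martingale type

## 1 Introduction

Composite conditional gradient algorithms minimize a smooth empirical risk plus an atomic-norm penalty, and they access the penalty through a linear minimization oracle [HJN13]. Pierucci, Harchaoui and Malick [PHM14] extended them to nonsmooth losses. They write the loss as a support function, smooth it in the manner of Nesterov [Nes05] by an operation they call ball-conjugation, and average the smoothed losses. Their guarantee for accuracy $\epsilon$ is a multiple of $1/\epsilon^2$, and the smoothing enters it only through the product of its error and its curvature. Smoothing the losses separately is also the rule in the calculus of Beck and Teboulle [BT12] and in structured prediction [PRKH19].

The best value of this product is well understood for a single function. Samakhoana and Grimmer characterize the optimal smoothings of a sublinear function in the Euclidean norm [SG25a], and show that LogSumExp is nearly optimal for the maximum in the $\ell_\infty$-norm [SG25b]. In general norms the optimum is governed by martingale type [Pis75, SST11]; see [GSJ24] for its computation. An optimal surrogate for each loss need not, however, add up to a good surrogate for the risk. For scalar losses it does, up to a constant, once the smoothing parameters are tuned per example. This is essentially Maurey's factorization theorem [Mau74], and it parallels the success of per-coordinate step sizes on boxes [SM10]. We know of no published bounds for losses with several outputs that are sharp in the size of the problem.

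We give such bounds here. We compare the best sum of per-example surrogates with the best surrogate of any form, and we find the order of the worst ratio for every sample size, number of outputs and number of parameters. We do the same for maxima of affine functions, the family that contains the multiclass hinge loss. The upper bounds limit what any new smoothing can contribute to the analysis of [PHM14], beyond a per-example choice of surrogate. The matching examples show that a Moreau envelope of the whole risk can realize this gain. Our proofs use Pisier's martingale renorming [Pis75], Nikishin's exhaustion argument [Nik70] and Sudakov's minoration, together with a random multiscale design.

## 2 Smooth surrogates of an empirical risk

In this section we fix the learning problem and define the two quantities to be compared. We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$.

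**Learning problem.** Let $\mathcal A\subset\mathbb R^d$ be a compact symmetric spanning set of atoms, with atomic norm $\|\cdot\|_{\mathcal A}$. Let $\sigma$ be the support function of a nonempty compact convex set $\mathcal B\subset\mathbb R^k$, and let $A_1,\dots,A_N:\mathbb R^d\to\mathbb R^k$ be linear. Given offsets $X_i\in\mathbb R^k$, which carry the labels, the problem is

$$\min_W\ g(W):=\lambda\|W\|_{\mathcal A}+R(W),\qquad R(W)=\frac1N\sum_{i=1}^N\sigma(A_iW-X_i).\tag{1}$$

We set $AW=(A_iW)_i$ and $S(z)=\sum_i\sigma(z_i)$, so that $R(W)=S(AW-X)/N$. We call $(\mathcal A,\mathcal B,A)$ an *instance*.

**Error and curvature.** A *surrogate* is a convex function $H:\mathbb R^{kN}\to\mathbb R$ with finite error

$$\delta(H)=\sup(H-S)-\inf(H-S).$$

Its curvature along a vector $v$, and along the atoms, are

$$q_H(v)=\sup_{z,\ t>0}\frac{H(z+tv)+H(z-tv)-2H(z)}{t^2},\qquad L(H)=\sup_{a\in\mathcal A}q_H(Aa).$$

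By mollification, $q_H$ is a supremum of positive semidefinite quadratic forms, so $\sqrt{q_H}$ is subadditive. Hence, if $L(H)$ is finite, the gradient of $W\mapsto H(AW-X)$ is $L(H)$-Lipschitz from $\|\cdot\|_{\mathcal A}$ to its dual, for every $X$. As in [PHM14, Thm. 4.2], the curvature bound does not depend on the labels.

We will often use the following inequality. If $\chi_t$ are independent random signs and each vector $v_t$ is determined before $\chi_t$ is drawn, then

$$\mathbb E\,S\Big(\sum_t\chi_tv_t\Big)\le\delta(H)+\frac12\sum_t\mathbb E\,q_H(v_t).\tag{2}$$

Indeed, we may shift $H$ so that $S\le H\le S+\delta(H)$, and then step $t$ raises the expectation of $H$ by at most $\mathbb E\,q_H(v_t)/2$.

**Separable surrogates.** A surrogate is *separable* if $H(z)=\sum_ih_i(z_i)$. With $\delta(h_i)$ measured against $\sigma$, we then have

$$\delta(H)=\sum_i\delta(h_i),\qquad q_H(v)=\sum_iq_{h_i}(v_i).$$

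Both identities hold because the points $z_i$ can be chosen independently. For the second one, when $q_H(v)$ is finite, choose $z_i$ at which the second derivative of $h_i$ along $v_i$ exists and nearly equals $q_{h_i}(v_i)$.

The *cost* of a surrogate with $L(H)<\infty$ is $2\delta(H)L(H)$. Let $\kappa$ be the infimum of the cost over all surrogates, and $\kappa_{\rm sep}$ its infimum over separable ones. When $\kappa>0$, we call $\kappa_{\rm sep}/\kappa$ the *price* of the instance.

The construction of [PHM14] is the case where every $h_i$ is the same ball-conjugate $z\mapsto\max_{x\in\mathcal B}\langle x,z\rangle-\gamma f(x)$. Our lower bounds on $\kappa_{\rm sep}$ therefore apply to it for every $f$ and $\gamma$. The upper bounds need $h_i$ to depend on $i$, since a common choice already loses a factor $N$ when only one $A_i$ is nonzero.

## 3 Motivating examples

**Collaborative filtering.** In the main application of [PHM14], $\sigma=|\cdot|$, the maps $A_i$ read $N$ distinct entries of a matrix, and $\|\cdot\|_{\mathcal A}$ is the nuclear norm. The sum of Huber functions with parameter $1$ has $\delta=N/2$ and $L=1$, so its cost is $N$.

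Conversely, the matrix unit $E_t$ of each observed entry is an atom. Taking $v_t=\theta AE_t$ in (2) gives $N\theta\le\delta+NL\theta^2/2$ for all $\theta>0$, that is, $2\delta L\ge N$. Huber smoothing is thus exactly optimal for this problem, whatever the pattern of observations.

**Lines in a finite plane.** The situation changes for the loss

$$\sigma_{n,b}(z)=\max_{1\le j\le n}\ \sum_{t=1}^b|z_{j,t}|,\qquad z\in\mathbb R^{nb}.$$

Let $h$ be a surrogate of $\sigma_{n,b}$. Apply (2) to the vectors $\theta_ce_c$, where $c$ runs over the coordinates of one block $j$. Optimizing over $\theta_c$ and averaging over the blocks gives

$$2\delta(h)\ge\frac1n\sum_c\frac1{q_h(e_c)},\tag{3}$$

where the sum is now over all coordinates and $1/\infty=0$.

On the other hand, suppose that the atoms of an instance lie in the Euclidean unit ball, and let $\Lambda=\max_{\|W\|_2\le1}S(AW)$. The Moreau envelope

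$$H(z)=\min_V\ S(z+AV)+\tfrac12\|V\|_2^2\tag{4}$$

satisfies $S-\Lambda^2/2\le H\le S$ and $L(H)\le1$. Hence $\kappa\le\Lambda^2$.

Now let $n$ be prime, index $W$ by the points of the plane $\mathbb F_n^2$, and use the $\ell_1$-norm. For each slope $i\in\mathbb F_n$, let $A_i$ arrange the coordinates in $n$ blocks along the lines of slope $i$, and take $\sigma=\sigma_{n,n}$. A separable surrogate has $L\ge n^{-2}\sum_{i,c}q_{h_i}(e_c)$. By (3) and Cauchy–Schwarz, its cost is at least $n^3$.

Two lines with different slopes share one point. So, as in Córdoba's $L^2$ argument [Cor77], a sum of $n$ sign vectors carried by lines of distinct slopes has squared norm at most $2n^2$. This means $\Lambda^2\le2n^2$, and the price is at least $n/2=N/2=\sqrt d/2$.

## 4 The price of separable smoothing

We now state the main results. Their proofs are in Appendix A. Let $\Gamma(N,k,d)$ be the supremum of the price over all instances of the given sizes. Let $\Gamma_{\max}(N,K,d)$ be the same supremum when $k=K$ and $\sigma(z)=\max_jz_j$.

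**Theorem 4.1** (General losses). *For all $N,k,d\ge1$,*

$$\Gamma(N,k,d)\asymp\min\Big\{N,\ \sqrt d,\ \sqrt{k\beta},\ \frac k{\ln(2k)}\Big\},\qquad\beta=\ln\Big(2+\min\Big\{\frac N{\sqrt k},\frac dk\Big\}\Big).$$

**Theorem 4.2** (Maxima of affine functions). *For all $N,d\ge1$ and $K\ge3$,*

$$\Gamma_{\max}(N,K,d)\asymp\min\Big\{N,\ \sqrt d,\ \beta\ln\Big(2+\frac K{\beta\ln K}\Big)\Big\},$$

*where*

$$\beta=\min\Big\{\beta_0,\frac K{\ln K}\Big\},\qquad\beta_0=\ln\Big(2+\min\Big\{\frac N{\ln K},\frac d{\ln^2K}\Big\}\Big).$$

In both theorems, the lower bound holds for any prescribed atomic norm with $\|\cdot\|_2\le\|\cdot\|_{\mathcal A}\le\|\cdot\|_1$. This includes the nuclear norm. The lower bounds use general linear maps $A_i$, and we do not claim them for the special maps of a linear classifier with shared features.

Writing $n_*=\min\{N,d\}$, the formulas simplify to

$$\Gamma\asymp\sqrt{k\ln n_*}\quad\text{if }k\ge2\text{ and }k^2\le n_*\le e^{k/\ln^2k},$$

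$$\Gamma_{\max}\asymp\ln K\cdot\ln n_*\quad\text{if }\ln^3K\le n_*\le e^{\sqrt K}.$$

With $d$ parameters the price is $O(\sqrt d)$, however many losses there are and however complicated they may be. The finite-plane example is therefore extremal up to a constant. The ceiling $k/\ln(2k)$ is reached only when both $N$ and $d$ are at least $\exp(\Omega(k/\ln^2k))$.

**The extremal instances.** One family gives all the lower bounds. It uses the block loss of Section 3, with features spread over $m$ scales.

**Proposition 4.3.** *Let $n\ge2$ and $b,m\ge1$ be integers, and set $N=n4^m$, $d=nb4^m$ and $\sigma=\sigma_{n,b}$. There are maps $A_1,\dots,A_N$ such that, for every atomic norm between $\|\cdot\|_2$ and $\|\cdot\|_1$,*

$$\kappa_{\rm sep}\ge\frac{N^2bm}4,\qquad0<\kappa\le\Lambda^2\lesssim N^2\Big(1+\frac{m(b+\ln n)}n\Big).$$

The gap does not come from asking for curvature bounds at all labels, at least when $d$ is unrestricted. Append $kN$ parameters $W'$ and replace $A_iW$ by $A_iW+\eta W'_i$, with $\eta>0$ small. The estimates persist, and $A$ becomes onto. Then $L(H)$ is the true Lipschitz constant of the gradient of $W\mapsto H(AW-X)$ for each fixed $X$.

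**LogSumExp with individual temperatures.** For maxima, an explicit family attains the upper bound in the range $\ln^3K\le n_*\le e^{\sqrt K}$.

**Proposition 4.4.** *For every instance with $\sigma(z)=\max_{j\le K}z_j$ and $\kappa>0$, there are $\gamma_1,\dots,\gamma_N>0$ such that the surrogate $\sum_i\gamma_i\ln\sum_je^{z_{i,j}/\gamma_i}$ has cost $\lesssim\ln K\cdot\ln(2n_*)\,\kappa$.*

## 5 Consequences for smoothed composite conditional gradient

The algorithm of [PHM14] can be run with any surrogate $H$. One applies the composite conditional gradient algorithm to $\lambda\|W\|_{\mathcal A}+R^\gamma(W)$, where

$$R^\gamma(W)=\frac\gamma N\,H\Big(\frac{AW-X}\gamma\Big).$$

The next statement is Proposition 5.1 of [PHM14] in this generality.

**Proposition 5.1.** *Assume that $R\ge0$, $\delta(H)>0$ and $L(H)<\infty$. Set $\gamma=N\epsilon/(2\delta(H))$ and $D=(R(0)+\epsilon/2)/\lambda$. Then the iterate $W_t$ is $\epsilon$-optimal for (1) as soon as $t\ge2$ and*

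$$t+14\ge\frac{16D^2}{N^2\epsilon^2}\cdot2\delta(H)L(H).$$

*Proof.* The oscillation of $R^\gamma-R$ is $\gamma\delta(H)/N=\epsilon/2$. Hence $R^\gamma(0)-R^\gamma(W)\le R(0)+\epsilon/2$ for all $W$, and $D$ is admissible in Theorem B.1. The gradient of $R^\gamma$ is $L(H)/(\gamma N)$-Lipschitz. Therefore

$$g(W_t)-\min g\le\frac\epsilon2+\frac{8L(H)D^2}{\gamma N(t+14)}\le\epsilon.\qquad\square$$

Since $D$ does not depend on $H$, the price is the ratio between the best separable threshold and the best unrestricted threshold in this proposition. Theorems 4.1 and 4.2 give the worst-case order of this ratio.

Two restrictions should be kept in mind. First, a large price shows that no separable surrogate yields a good bound by this analysis. It does not show that the algorithm runs for that many iterations. Second, we count only calls to the linear minimization oracle. Evaluating (4) requires solving an inner convex problem, and our upper bounds assert the existence of good separable surrogates without computing them.

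## 6 Conclusion

We found the order of the largest gain that joint smoothing can bring over loss-by-loss smoothing, in terms of the sample size and the two dimensions of the problem. The gain is nil for the collaborative filtering problem of [PHM14], at most a product of two logarithms for maxima of affine functions, and of order $\sqrt d$ in the worst case. Whether the fully corrective algorithm shows the same gaps in its actual iteration counts remains open.

# Appendix

## A Proofs

The outside results that we use are listed in Section B.

### A.1 Costs and random walks

A *walk* is a random vector $M=\sum_{t=1}^T\chi_t\theta_ta_t$. Here the $\chi_t$ are independent signs, and $\theta_t\in\mathbb R$ and $a_t\in\mathcal A$ are functions of $\chi_1,\dots,\chi_{t-1}$ and of an independent, finitely valued random seed. Its *energy* is $\mathcal E(M)=\mathbb E\sum_t\theta_t^2$. Set

$$\mu=\sup_{M:\ \mathcal E(M)>0}\ \frac{\mathbb E\,S(AM)}{\sqrt{\mathcal E(M)}}.$$

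This is finite because $S$ is Lipschitz. The next lemma is Pisier's renorming argument [Pis75] in our setting.

**Lemma A.1.** *We have $\kappa=\mu^2$.*

*Proof.* Applying (2) to $cAM$ and optimizing over $c>0$ gives $\mu^2\le2\delta(H)L(H)$ for every $H$. Conversely, let

$$H(z)=\sup_M\ \mathbb E\,S(z+AM)-\tfrac12\mathcal E(M).$$

This function is convex, and $S\le H\le S+\mu^2/2$ by subadditivity of $S$. Starting a walk with the step $\pm ta$ and continuing nearly optimally shows that

$$H(z)\ge\tfrac12\big(H(z+tAa)+H(z-tAa)\big)-\tfrac12t^2.$$

Hence $L(H)\le1$. $\square$

Put $\rho_i(a)=(\sigma(A_ia)+\sigma(-A_ia))/2$, and let $G$ be a standard Gaussian vector in $\mathbb R^d$. The definition of $\mu$ has three consequences:

$$\sum_i\mathbb E\,\sigma(A_iM^i)\le\mu\Big(\sum_i\mathcal E(M^i)\Big)^{1/2}\quad\text{for any walks }M^1,\dots,M^N,\tag{5}$$

$$\sum_i\max_j|\theta_j|\rho_i(a_j)\le\mu\Big(\sum_j\theta_j^2\Big)^{1/2}\quad\text{for any }\theta_j\in\mathbb R,\ a_j\in\mathcal A,\tag{6}$$

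$$\sum_i\mathbb E\,\sigma(A_iC^{1/2}G)\le\mu\quad\text{for }C=\sum_a\nu(a)aa^\top,\tag{7}$$

where $\nu$ is any finitely supported probability on $\mathcal A$.

For (5), run the walks independently, one after another, and use Jensen's inequality. For (6), apply Jensen's inequality to the walk $\sum_j\chi_j\theta_ja_j$. For (7), apply the central limit theorem to $T^{-1/2}\sum_{t\le T}\chi_ta_t$, with the $a_t$ drawn independently from $\nu$.

### A.2 Upper bounds

We may assume that $\mathcal A$ is finite. Indeed, for each $\eta>0$ there is a finite symmetric $\mathcal A'\subset\mathcal A$ with $\mathcal A\subset(1+\eta)\operatorname{conv}\mathcal A'$. Passing to $\mathcal A'$ does not increase $\kappa$, and it divides each $L(H)$ by at most $(1+\eta)^2$. We may also assume that $0\in\mathcal B$, since translating $\mathcal B$ only adds a linear function to $\sigma$.

The *usage* of a walk is the vector $u_M(a)=\mathbb E\sum_t\theta_t^2\mathbf 1[a_t=a]$. Let $\mu_{\rm sep}$ be the supremum of $\sum_i\mathbb E\,\sigma(A_iM^i)$ over all probabilities $\nu$ on $\mathcal A$ and all walks with $u_{M^i}\le\nu$ for every $i$. By (5),

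$$\mu_{\rm sep}\le\mu\sqrt N.\tag{8}$$

**Lemma A.2.** *We have $\kappa_{\rm sep}\le\mu_{\rm sep}^2$.*

*Proof.* For $u\in\mathbb R^{N\times\mathcal A}$, let $\Phi(u)=\sum_a\max_iu_i(a)$. Consider the set of pairs

$$(v,u)=\Big(\sum_i\mathbb E\,\sigma(A_iM^i),\ (u_{M^i})_i\Big).$$

It is convex, because a seed can mix two families of walks. By homogeneity, its elements satisfy

$$v\le\mu_{\rm sep}\sqrt{\Phi(u)}\le\tfrac12\big(\mu_{\rm sep}^2+\Phi(u)\big).$$

The function $\Phi$ is finite and convex. By separation, there is an affine function $c+\frac12\langle\omega,u\rangle$ that is at least $v$ on this set and at most $\frac12(\mu_{\rm sep}^2+\Phi(u))$ everywhere. The second property gives $c\le\mu_{\rm sep}^2/2$, $\omega\ge0$, and $\sum_i\omega_i(a)\le1$ for each $a$. Define

$$h_i(z)=\sup_M\ \mathbb E\,\sigma(z+A_iM)-\tfrac12\langle\omega_i,u_M\rangle.$$

Then $h_i(0)\ge0$ and $\sum_ih_i(0)\le c$. As in Lemma A.1, we have $\sigma\le h_i\le\sigma+h_i(0)$ and $q_{h_i}(A_ia)\le\omega_i(a)$. The separable surrogate $\sum_ih_i$ thus has error at most $c$ and curvature at most $1$. $\square$

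**Normalization.** Fix $\nu$ and walks $M^i$ with $u_{M^i}\le\nu$. Average $\nu$ with the probability given by Theorem B.3, and divide the walks by $\sqrt2$. After a linear change of coordinates in $\mathbb R^d$, we then have

$$\sum_a\nu(a)aa^\top=I,\qquad\|a\|_2^2\le2d\quad\text{for all }a\in\mathcal A.$$

Put $v_i=\mathbb E\,\sigma(A_iM^i)\ge0$ and $v=\sum_iv_i$. By Lemmas A.1 and A.2, it suffices to bound $v^2/\mu^2$. We assume $v>0$, so that $\mu>0$ by (8).

Let $\mathcal B_i=A_i^\top\mathcal B$ and $w_i=\mathbb E\,\sigma(A_iG)$. By (7), $\sum_iw_i\le\mu$. Since $0\in\mathcal B_i$, every $x\in\mathcal B_i$ satisfies $w_i\ge\mathbb E\langle x,G\rangle_+$, that is,

$$\|x\|_2\le\sqrt{2\pi}\,w_i.\tag{9}$$

For $\mathcal S\subset\mathcal A$, let $M^i[\mathcal S]$ be the walk that keeps only the steps of $M^i$ with $a_t\in\mathcal S$. Its covariance is at most $\sum_{a\in\mathcal S}\nu(a)aa^\top\preceq I$. Set

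$$r_i(\mathcal S)^2=\sum_{a\in\mathcal S}\nu(a)\rho_i(a)^2.$$

**Lemma A.3.** *Let $s\ge1$ and $M=M^i[\mathcal S]$. If $\mathcal N\subset\mathcal B_i$ is nonempty and has at most $e^s$ points, then*

$$\mathbb E\max_{x\in\mathcal N}\langle x,M\rangle\lesssim\min\big\{\sqrt s\,r_i(\mathcal S),\ e^{s/2}w_i\big\}.\tag{10}$$

*Moreover,*

$$\mathbb E\,\sigma(A_iM)\lesssim\min\big\{\sqrt s\,r_i(\mathcal S),\ e^{s/2}w_i\big\}+w_i\sqrt{\frac{\min\{k,\ d\,\nu(\mathcal S)\}}s}.\tag{11}$$

*Proof.* The function $W\mapsto\gamma\ln\sum_{x\in\mathcal N}e^{\langle x,W\rangle/\gamma}$ has curvature at most $\rho_i(a)^2/\gamma$ along $a$. Indeed, its second derivative is $1/\gamma$ times the variance of a quantity whose range has length at most $2\rho_i(a)$. So the left side of (10) is at most $\gamma s+r_i(\mathcal S)^2/(2\gamma)$ for every $\gamma>0$. It is also at most $(\sum_{x\in\mathcal N}\|x\|_2^2)^{1/2}$. With (9), this proves (10).

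By Theorem B.2, we can choose $\mathcal N$ so that every point of $\mathcal B_i$ is within $O(w_i/\sqrt s)$ of it. Let $\Pi_i$ be the orthogonal projection onto the span of $\mathcal B_i$, which has dimension at most $k$. Then

$$\sigma(A_iM)\le\max_{x\in\mathcal N}\langle x,M\rangle+O(w_i/\sqrt s)\,\|\Pi_iM\|_2.$$

Since $\mathbb E\|\Pi_iM\|_2^2\le\min\{k,2d\,\nu(\mathcal S)\}$, we obtain (11). $\square$

The next lemma uses Nikishin's exhaustion argument [Nik70].

**Lemma A.4.** *Let $p$ be a probability on $\{1,\dots,N\}$. There is a set $J$ with $p(J)\ge1/4$ such that $p_i\ge1/(4N)$ and $w_i\le4\mu p_i$ on $J$, and such that the numbers $\zeta_i(a)=\rho_i(a)/(\mu p_i)$ satisfy*

$$p\{i\in J:\zeta_i(a)\ge\tau\}\le4/\tau^2\qquad\text{for all }a\in\mathcal A,\ \tau>0.\tag{12}$$

*In addition, $\zeta_i(a)\le\min\{4\sqrt N,15\sqrt d\}$ on $J$, and for every $\tau\ge2$,*

$$\sum_{i\in J}r_i\big(\{a:\zeta_i(a)<\tau\}\big)\lesssim\mu\sqrt{\ln\tau}.\tag{13}$$

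*Proof.* Call a set $I$ of indices *bad* if, for some $a$ and $\tau$, we have $\rho_i(a)\ge\tau\mu p_i$ on $I$ and $p(I)>4/\tau^2$. Take a maximal disjoint family of bad sets $I_j$, with witnesses $(a_j,\tau_j)$. Inequality (6) with $\theta_j=1/\tau_j$ gives

$$\sum_jp(I_j)\le\Big(\sum_j\tau_j^{-2}\Big)^{1/2}\le\frac12\Big(\sum_jp(I_j)\Big)^{1/2}.$$

Their union therefore has mass at most $1/4$. The indices with $p_i<1/(4N)$ also have mass at most $1/4$, and so do those with $w_i>4\mu p_i$. Let $J$ be what remains after removing these three sets. Maximality gives (12).

The bound $\zeta_i(a)\le4\sqrt N$ follows from (12) and $p_i\ge1/(4N)$. By (9), $\rho_i(a)\le\sqrt{2\pi}\,w_i\sqrt{2d}$, which gives $\zeta_i(a)\le15\sqrt d$.

Finally, by Cauchy–Schwarz and (12), the square of the left side of (13) is at most

$$\mu^2\sum_a\nu(a)\sum_{i\in J}p_i\,\zeta_i(a)^2\,\mathbf 1[\zeta_i(a)<\tau]\le\mu^2\int_0^\tau2t\min\{1,4/t^2\}\,dt\lesssim\mu^2\ln\tau.\qquad\square$$

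We apply this lemma with $p_i=v_i/v$. The next step removes the atoms with large $\zeta_i(a)$, and it produces the dependence on both $N$ and $d$.

**Lemma A.5.** *Let $P\ge1$ and $\beta(P)=\ln(2+\min\{N/P,\ d/P^2\})$. There are sets $\mathcal L_i\subset\mathcal A$, $i\in J$, such that*

$$\sum_{i\in J}r_i(\mathcal L_i)\lesssim\mu\sqrt{\beta(P)},\qquad v\lesssim\mu\sqrt P+\sum_{i\in J}\mathbb E\,\sigma(A_iM^i[\mathcal L_i]).$$

*Proof.* Let $\tau=2+\min\{\sqrt{N/P},\sqrt d/P\}$. Set $\mathcal L_i=\{a:\zeta_i(a)<\tau\}$ and $\mathcal H_i=\mathcal A\setminus\mathcal L_i$. The first claim follows from (13). Since $v\le4\sum_{i\in J}v_i$ and $\sigma$ is subadditive, it remains to prove that

$$\sum_{i\in J}\mathbb E\,\sigma(A_iM^i[\mathcal H_i])\lesssim\mu\sqrt P.\tag{14}$$

Suppose first that $\tau\ge\sqrt{N/P}$. By (12) and $p_i\ge1/(4N)$, each atom belongs to at most $16N/\tau^2\le16P$ of the sets $\mathcal H_i$. Hence $\sum_{i\in J}\mathcal E(M^i[\mathcal H_i])\le16P$, and (5) gives (14).

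Otherwise $\tau\ge\sqrt d/P$. Split $\mathcal H_i$ into the sets

$$\mathcal H_{ij}=\{a:\tau_j\le\zeta_i(a)<2\tau_j\},\qquad\tau_j=2^j\tau,\quad j\ge0.$$

These are empty unless $\tau_j\le15\sqrt d$. By (12), $\sum_{i\in J}p_i\nu(\mathcal H_{ij})\le4/\tau_j^2$, so that $\sum_{i\in J}p_i\sqrt{\nu(\mathcal H_{ij})}\le2/\tau_j$. We also have

$$r_i(\mathcal H_{ij})\le2\tau_j\mu p_i\sqrt{\nu(\mathcal H_{ij})},\qquad w_i\le4\mu p_i.$$

Applying (11) with $s=15\sqrt d/\tau_j\ge1$ yields

$$\sum_{i\in J}\mathbb E\,\sigma(A_iM^i[\mathcal H_{ij}])\lesssim\mu\sqrt s+\frac{\mu\sqrt d}{\tau_j\sqrt s}\lesssim\mu\Big(\frac{\sqrt d}{\tau_j}\Big)^{1/2}.$$

The sum over $j$ is geometric, and is $\lesssim\mu(\sqrt d/\tau)^{1/2}\le\mu\sqrt P$. $\square$

*Proof (of the upper bound in Theorem 4.1).* The bound $N$ is (8). Taking $\mathcal S=\mathcal A$ and $s=\max\{1,\frac12\ln k\}$ in (11), and summing over $i$, gives

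$$v\lesssim\mu\big(k^{1/4}+\sqrt{k/\ln(2k)}\big)\lesssim\mu\sqrt{k/\ln(2k)}.$$

Next, Lemma A.5 and (11) give, for all $P,s\ge1$,

$$v^2/\mu^2\lesssim P+s\,\beta(P)+\min\{k,d\}/s.$$

With $P=s=\sqrt d$, we have $\beta(P)\le\ln3$, and the bound $\sqrt d$ follows. With $P=\sqrt k$, we have $\beta(P)=\beta$. If $\beta\le k$, the choice $s=\sqrt{k/\beta}$ gives the bound $\sqrt{k\beta}$. If $\beta>k$, this bound follows from the bound $k/\ln(2k)$. $\square$

*Proof (of the upper bound in Theorem 4.2).* The bounds $N$ and $\sqrt d$ come from Theorem 4.1. The same theorem gives the third bound when $\beta_0\ge K/\ln K$. So assume $\beta=\beta_0<K/\ln K$, and use Lemma A.5 with $P=\ln K$, for which $\beta(P)=\beta$. Each $\mathcal B_i$ is the convex hull of $K$ points $x_1,\dots,x_K$.

Suppose that $\beta\le\sqrt K$. Applying (10) to these points, with $s=\ln K$, gives $v^2/\mu^2\lesssim\beta\ln K$. This suffices, because $\ln(2+K/(\beta\ln K))\gtrsim\ln K$ in this case.

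Suppose now that $\beta>\sqrt K$. Fix $i\in J$ and write $M=M^i[\mathcal L_i]$. By Theorem B.2, there is a set $\mathcal N\subset\mathcal B_i$ of $O(\sqrt K)$ points such that each $x_j$ is within $O(w_i/\sqrt{\ln K})$ of some $x'_j\in\mathcal N$. Let $Z=(\langle x_j-x'_j,M\rangle)_{j\le K}$, and let $\Delta_t$ be the increments of this martingale. Then

$$\sum_t\mathbb E\|\Delta_t\|_\infty^2\le4r_i(\mathcal L_i)^2,\qquad\sum_t\mathbb E\|\Delta_t\|_2^2=\mathbb E\|Z\|_2^2\lesssim\frac{Kw_i^2}{\ln K}.$$

For $\alpha\ge2$, we have

$$\|\Delta\|_\alpha^2\le\big(e^2\|\Delta\|_\infty^2\big)^{1-2/\alpha}\big(e^{2-\alpha}\|\Delta\|_2^2\big)^{2/\alpha}\le e^2\|\Delta\|_\infty^2+e^{2-\alpha}\|\Delta\|_2^2.$$

Take $\alpha=2+2\ln(K/(\beta\ln K))$, so that $\alpha e^{-\alpha}K/\ln K\lesssim\beta$. Theorem B.4 gives

$$\mathbb E\|Z\|_\alpha^2\lesssim\alpha\,r_i(\mathcal L_i)^2+\beta w_i^2.$$

Since $\sigma(A_iM)\le\max_{x\in\mathcal N}\langle x,M\rangle+\|Z\|_\alpha$, inequality (10) yields

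$$\mathbb E\,\sigma(A_iM)\lesssim K^{1/4}w_i+\sqrt\alpha\,r_i(\mathcal L_i)+\sqrt\beta\,w_i.$$

Summing over $J$, we get $v^2/\mu^2\lesssim\ln K+\sqrt K+\alpha\beta\lesssim\alpha\beta$. This is the third bound. $\square$

*Proof (of Proposition 4.4).* Take $\gamma_i>0$ with $\sum_i\gamma_i=1$. The error of the surrogate is $\ln K$. As in Lemma A.3, its curvature is at most $\max_a\sum_i\rho_i(a)^2/\gamma_i$. By the minimax theorem, the infimum of this bound over $\gamma$ equals

$$\max_\nu\Big(\sum_i\Big(\sum_a\nu(a)\rho_i(a)^2\Big)^{1/2}\Big)^2.$$

Normalize a maximizing $\nu$ as above, which loses at most a factor $2$ in this expression. Apply Lemma A.4 with $p_i$ proportional to $r_i(\mathcal A)$, and take $\tau=16\sqrt{n_*}$, which exceeds every $\zeta_i(a)$ with $i\in J$. Then (13) gives

$$\sum_ir_i(\mathcal A)\le4\sum_{i\in J}r_i(\mathcal A)\lesssim\mu\sqrt{\ln(2n_*)}.\qquad\square$$

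### A.3 Lower bounds

*Proof (of Proposition 4.3).* Put $Q=4^m$ and $k=nb$, so that $N=nQ$ and $d=kQ=Nb$. For $s=1,\dots,m$, let $n_s=4^{m-s}$. Choose a function $\xi:\mathbb Z/Q\mathbb Z\to\mathbb R$ that takes each value $2^s$ exactly $n_s$ times and vanishes elsewhere. Its squares are at most $Q$, and they sum to $mQ$.

In this proof, $a\in\{1,\dots,d\}$ indexes the coordinates of $W$. Set $\xi_{ia}=\xi(i+a\bmod Q)$. Draw independent uniform signs $\chi_{ia}$ and independent uniform coordinates $c_{ia}$ of $\mathbb R^k$, and define

$$A_ie_a=\xi_{ia}\,\chi_{ia}\,e_{c_{ia}}.$$

*Separable surrogates.* Let $V_{ic}=\sum_a\xi_{ia}^2\mathbf 1[c_{ia}=c]$. Then $\sum_cV_{ic}=kmQ$ and $\mathbb EV_{ic}=mQ$. The variance of $V_{ic}$ is at most $Q\cdot mQ\le(mQ)^2$. By Hölder's inequality,

$$\mathbb E\sqrt{V_{ic}}\ge\frac{(\mathbb EV_{ic})^{3/2}}{(\mathbb EV_{ic}^2)^{1/2}}\ge\sqrt{mQ/2}.$$

The sum $U=\sum_{i,c}\sqrt{V_{ic}}$ never exceeds $Nk\sqrt{mQ}$, by Cauchy–Schwarz. Hence $U\ge\frac12Nk\sqrt{mQ}$ with probability at least $\sqrt2-1>0.4$.

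Let $H=\sum_ih_i$ have finite curvature. Since $\|e_a\|_{\mathcal A}\le1$, we have $L(H)\ge q_H(Ae_a)$ for every $a$. Averaging over $a$, with the convention $0\cdot\infty=0$, gives

$$L(H)\ge\frac1d\sum_{i,c}V_{ic}\,q_{h_i}(e_c).$$

Combining this with (3) by Cauchy–Schwarz, we get on the above event

$$2\delta(H)L(H)\ge\frac{U^2}{nd}\ge\frac{N^2bm}4.$$

*The Lipschitz constant.* We have $\Lambda=\max_x\|F(x)\|_2$, where $F(x)=\sum_iA_i^\top x_i$ and each $x_i$ is a sign vector supported on one block $j_i$. There are $(n2^b)^N$ choices of $x$, but only $n^N$ choices of the blocks $(j_i)$.

Fix the blocks. Say that $i$ *hits* $a$ if $c_{ia}$ lies in block $j_i$. For each $a$ and $s$, exactly $nn_s$ indices $i$ have $\xi_{ia}=2^s$. Let $Y_{as}$ be the number of hits among them. The variables $Y_{as}$ are independent and binomial, with means $n_s$.

Order these hits by increasing $i$. Call the first $8n_s$ of them *regular*. For $8\le r<n$, let *layer $r$* consist of the hits numbered $rn_s+1,\dots,(r+1)n_s$. This splits $F(x)$ as $F^0(x)+\sum_{8\le r<n}F^r(x)$, and the splitting does not depend on any signs.

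*Regular hits.* Condition on the $c_{ia}$. For fixed $x$, the coordinates of $F^0(x)$ are independent Rademacher sums, each of variance at most $\sum_s4^s\cdot8n_s=8mQ$. By Lemma B.5,

$$\mathbb E\exp\big(\|F^0(x)\|_2^2/(32mQ)\big)\le2^{d/2}.$$

Markov's inequality and a union bound over $x$ show that, with probability at least $1-e^{-3}$, every $x$ satisfies

$$\|F^0(x)\|_2^2\le32mQ\big(d+N\ln(n2^b)+3\big)\lesssim N^2\,\frac{m(b+\ln n)}n.\tag{15}$$

*Layers.* The numbers $2^sn_s=\sqrt{Qn_s}$ form a geometric sequence of ratio $1/2$. Therefore, whatever the signs,

$$|F^r_a(x)|^2\le\Big(\sum_s\sqrt{Qn_s}\,\mathbf 1[Y_{as}>rn_s]\Big)^2\le4Q\sum_sn_s\mathbf 1[Y_{as}>rn_s].$$

So $\|F^r(x)\|_2^2\le4Q\,\Psi_r$, where $\Psi_r=\sum_{a,s}n_s\mathbf 1[Y_{as}>rn_s]$ depends on $x$ only through its blocks.

Put $t_r=\frac r2\ln(r/e)$. For $r\ge8$, we have $t_r\ge r/2$ and $t_r\ge\frac14r\ln r$. Lemma B.5 gives $\mathbb P(Y_{as}>rn_s)\le e^{-2t_rn_s}$. Since the $n_s$ are distinct positive integers,

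$$\mathbb E\,e^{t_r\Psi_r}\le\prod_{a,s}\big(1+e^{-t_rn_s}\big)\le\exp\big(2de^{-t_r}\big).$$

Take a union bound over the $n^N$ choices of blocks and over $r$. With probability at least $1-e^{-3}$, we have for all of them

$$t_r\Psi_r\le2de^{-t_r}+(N+1)\ln n+3.$$

As $\sum_{8\le r<n}(r\ln r)^{-1/2}\lesssim\sqrt{n/\ln n}$, it follows that

$$\sum_{8\le r<n}\|F^r(x)\|_2\lesssim\sqrt Q\sum_{8\le r<n}\Big(\sqrt d\,e^{-r/4}+\sqrt{\frac{N\ln n}{r\ln r}}\Big)\lesssim N\big(\sqrt{b/n}+1\big).\tag{16}$$

Inequalities (15) and (16) give the stated bound on $\Lambda^2$.

Since $0.4>2e^{-3}$, the three events above occur together for some draw. The atoms lie in the Euclidean unit ball, so (4) gives $\kappa\le\Lambda^2$. Finally, $\kappa>0$ by Lemma A.1, because $A\ne0$ and $\sigma$ is a norm. $\square$

These estimates are unaffected by adding examples with $A_i=0$, unused parameters or unused outputs. Moreover, $\sigma_{n,b}=\max\circ\,T$ for a linear map $T$ into $\mathbb R^K$ whenever $K\ge n2^b$. Replacing $A_i$ by $TA_i$ preserves $\Lambda$. It does not lower $\kappa_{\rm sep}$, since a surrogate $h$ of the maximum gives the surrogate $h\circ T$ of $\sigma_{n,b}$. We thus obtain a price

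$$\gtrsim\frac{bm}{1+m(b+\ln n)/n}\qquad\text{whenever}\qquad n4^m\le N,\quad nb4^m\le d,\tag{17}$$

provided that $nb\le k$ for Theorem 4.1, or $n2^b\le K$ for Theorem 4.2.

In each of the two proofs below, $P$ denotes the minimum in the theorem. A price is always at least $1$, so we may assume that $P$ exceeds a large constant.

*Proof (of the lower bound in Theorem 4.1).* If $P^2\le8k$, take $m=1$ and $n=b=\lfloor P/4\rfloor$. Then $4n\le N$, $4nb\le d$ and $nb\le k$, and (17) gives a price $\gtrsim P$.

If $P^2>8k$, then $\beta\ge P^2/k>8$. Take

$$m=\Big\lfloor\frac{P^2}{4k}\Big\rfloor,\qquad b=\Big\lfloor\frac P{4m}\Big\rfloor,\qquad n=bm.$$

We have $P/(4m)\ge k/P\ge\ln(2k)\ge1$. Hence $P/8\le bm\le P/4$ and $b\ge\frac12\ln(2k)$. Since $m\ge P^2/(8k)$, we also have $nb\le P^2/(16m)\le k$. In particular $\ln n\le2b$, so the denominator in (17) is at most $4$.

Finally, $m\le\beta/4$ gives $4^m\le e^{0.35\beta}$. As $\beta>8$,

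$$n4^m\le\tfrac14\sqrt{k\beta}\,e^{0.35\beta}\le\sqrt k\,(e^\beta-2)\le N,\qquad nb4^m\le k(e^\beta-2)\le d.$$

So (17) applies and gives a price $\gtrsim P$. $\square$

*Proof (of the lower bound in Theorem 4.2).* Since $P\lesssim K/\ln K$, the number $K$ is large as well.

If $\beta_0\le8$, then $P\lesssim P':=\min\{N,\sqrt d,\ln K\}$. Take $m=1$ and $n=b=\lfloor P'/4\rfloor$. Then $4n\le N$, $4nb\le d$ and $n2^b\le K$, and (17) gives a price $\gtrsim P'$.

If $\beta_0>8$, then $\beta>8$. Take

$$m=\lfloor\beta/4\rfloor,\qquad n=\lfloor m\ln K\rfloor,\qquad b=\lfloor\log_2(K/n)\rfloor.$$

Then $n2^b\le K$, and

$$\frac Kn\ge\frac{4K}{\beta\ln K}\ge2+\frac K{\beta\ln K}.$$

Hence $bm\gtrsim P$. Since $b\le2\ln K$ and $\ln n\le\ln K$, the denominator in (17) is at most $7$. Finally,

$$2m4^m\le\tfrac12\beta e^{0.35\beta}\le e^\beta-2\le\min\{N/\ln K,\ d/\ln^2K\}.$$

This gives $n4^m\le N$ and $nb4^m\le d$, so (17) applies. $\square$

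## B Cited theorems

**Theorem B.1** ([HJN13, Thm. 3]). *Let $\tilde R$ be convex, with a gradient that is $L$-Lipschitz from $\|\cdot\|_{\mathcal A}$ to its dual. Suppose that $\|W\|_{\mathcal A}\le r$ and $\lambda r+\tilde R(W)\le\tilde R(0)$ imply $r\le D$. Then, for $t\ge2$, the $t$-th composite conditional gradient iterate for $\lambda\|\cdot\|_{\mathcal A}+\tilde R$ has objective error at most $8LD^2/(t+14)$.*

**Theorem B.2** (Sudakov's minoration; see [LT91, Ch. 3]). *Let $\mathcal K\subset\mathbb R^d$ be nonempty and compact, let $w=\mathbb E\max_{x\in\mathcal K}\langle x,G\rangle$, and let $s\ge1$. There is a set $\mathcal N\subset\mathcal K$ of at most $e^s$ points such that every point of $\mathcal K$ is within Euclidean distance $Cw/\sqrt s$ of $\mathcal N$, where $C$ is universal.*

**Theorem B.3** ([KW60]). *If a finite set $\mathcal A$ spans $\mathbb R^d$, there is a probability $\nu_0$ on $\mathcal A$ such that $C_0=\sum_a\nu_0(a)aa^\top$ is invertible and $a^\top C_0^{-1}a\le d$ for all $a\in\mathcal A$.*

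**Theorem B.4** ([BCL94]). *For $\alpha\ge2$,*

$$\tfrac12\big(\|x+y\|_\alpha^2+\|x-y\|_\alpha^2\big)\le\|x\|_\alpha^2+(\alpha-1)\|y\|_\alpha^2.$$

*Consequently, if $Z=\sum_t\Delta_t$ and each $\Delta_t$ is a predictable vector times a new random sign, then $\mathbb E\|Z\|_\alpha^2\le(\alpha-1)\sum_t\mathbb E\|\Delta_t\|_\alpha^2$.*

**Lemma B.5** (Standard tail bounds). *A Rademacher sum $Z$ of variance at most $v$ satisfies $\mathbb E\,e^{Z^2/(4v)}\le\sqrt2$. A binomial variable $Y$ of mean $y$ satisfies $\mathbb P(Y\ge ry)\le(e/r)^{ry}$ for all $r\ge1$.*
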